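# Composite generalised quantum Stein's lemma and universal resource distillation via Chebyshev's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised quantum Stein's lemma gives the optimal exponent for distinguishing many copies of a known state from the free states of a resource theory. Lami, Regula and Takagi extended it to copies of an unknown state, and deduced that resources can be distilled universally. Here we give a short, self-contained proof of their extension, in its original setting of finite-dimensional systems obeying the Brandão–Plenio axioms. If each of the $n$ subsystems of a free state is replaced by a fixed full-rank free state with probability $1/(n+1)$, the logarithm of the resulting state has variance $O(n\log^2 n)$ in every i.i.d. state. Chebyshev's inequality and a typical-subspace argument then give both achievability and the strong converse, with explicit finite-size bounds and without assuming any form of Stein's lemma. We also recover optimal universal distillation under asymptotically resource non-generating operations, for every target with positive regularised relative entropy of resource. The original assumption on tomographic measurements is not needed.

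## Introduction

### Resource testing and resource distillation

A quantum resource can be measured by how well a state can be told apart from the free states, or by how many copies of a target can be extracted from it. The first approach goes back to the quantum Stein's lemma [1, 2], according to which $\rho^{\otimes n}$ can be distinguished from $\sigma^{\otimes n}$ with optimal error exponent $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$.

Brandão and Plenio [3] proposed replacing $\sigma^{\otimes n}$ by a whole set $\mathcal S_n$ of free states, such as the separable ones. The exponent then becomes the regularised relative entropy of resource $D^\infty(\rho\|\mathcal S)$. This generalised quantum Stein's lemma implies that the same quantity governs asymptotic state conversion [4, 5], so the two ways of measuring a resource agree.

After a gap was found in the original argument [6], the lemma was proved by Hayashi and Yamasaki [7] and by Lami [8]. Further proofs have followed [9, 10], as have versions for channels [11] and von Neumann algebras [12], and sample complexity bounds [13].

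Lami, Regula and Takagi [14] removed the requirement that $\rho$ be known. They showed that if $\rho$ is only promised to lie in a set $\mathcal R_1$, then the exponent is $\inf_{\rho\in\mathcal R_1}D^\infty(\rho\|\mathcal S)$, and they used this to build universal distillation protocols. Their proof combines a quasi-concavity property of smooth entropies, a Carathéodory reduction, the bosonic blurring lemma of [8], and the continuity of $D^\infty$.

Two later works contain this composite lemma as a special case. Girardi, Lee, Hayashi and Lami [15] derive it, under weaker axioms, from a Wasserstein-robust Stein's lemma, whose proof involves information-spectrum stability and blowing-up. Bergh and LaRacuente [16] treat a large class of correlated sources using de Finetti measures and weak Schur sampling, performed jointly with a measurement of a suitable permutation-invariant free state. They also obtain variable-rate distillation of golden units under a measure-and-prepare condition.

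### Summary of results

We prove the composite lemma of [14] directly. The outside ingredients are the operator monotonicity of the logarithm, Chebyshev's inequality and Fekete's lemma. We use no earlier Stein's lemma, smooth or Rényi entropy, representation theory, de Finetti theorem or entropic continuity bound.

The argument works at a single block length. For each fixed type I error $\varepsilon\in(0,1)$, it gives

$$
D_H^\varepsilon\big(\operatorname{conv}(\mathcal R_n^{\rm iid})\,\big\|\,\mathcal S_n\big)=\inf_{\rho\in\mathcal R_1}D(\rho^{\otimes n}\|\mathcal S_n)+O(\sqrt n\log n),
$$

uniformly in $\mathcal R_1$, in finite dimension and under the Brandão–Plenio axioms (Theorem 1). From this we deduce the universal distillation theorem of [14], without its hypothesis that a tomographically complete measurement is compatible with the free states (Theorem 2).

The individual steps have precedents.

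- Adding a little free noise is the idea behind blurring [8], which was applied site by site to classical problems in [17].
- The Lipschitz regularity of the log-density of a noisy distribution is a known tool in classical information theory [18, 19]. A closely related quantum result is the Wasserstein continuity of the relative entropy of resource, due to Mazzola, Sutter and Renner [9].
- Our variance bound is an Efron–Stein inequality for the Lipschitz observables of [20]. Inequalities of this kind appear in [21].
- The universal typical subspace is due to Jozsa and the Horodeckis [22]. The argument with two typical projectors is that of the elementary proofs of the quantum Stein and Sanov theorems [23, 24].

Our contribution is the observation that noise of strength about $1/n$ makes this last argument work against an arbitrary free state.

We do not treat the correlated sources of [9, 15, 16]. Also, when $\rho$ is known, the proof in [7] needs fewer axioms than ours.

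## Composite hypothesis testing

Let $\mathcal H$ have finite dimension $d$, and let $\mathcal D(\mathcal H)$ be its set of states. Logarithms are natural, and $S(\rho)$ is the von Neumann entropy. Expressions such as $\{X\ge t\}$ denote spectral projectors.

A *test* is an operator $0\le T\le \mathbb 1$, which represents acceptance of the null hypothesis. The hypothesis testing relative entropy is

$$
D_H^\varepsilon(\rho\|\sigma):=-\log\min\{\operatorname{Tr}\sigma T:\ 0\le T\le\mathbb 1,\ \operatorname{Tr}\rho T\ge1-\varepsilon\}.
$$

When an argument of $D$ or $D_H^\varepsilon$ is a set, we take the infimum over that set.

The null hypothesis is $\mathcal R_n^{\rm iid}:=\{\rho^{\otimes n}:\rho\in\mathcal R_1\}$, where $\mathcal R_1\subseteq\mathcal D(\mathcal H)$. The alternative is a sequence $\mathcal S=(\mathcal S_n)_n$ of sets $\mathcal S_n\subseteq\mathcal D(\mathcal H^{\otimes n})$ of free states, subject to the **Brandão–Plenio axioms**:

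1. Each $\mathcal S_n$ is convex and closed.
2. $\mathcal S_1$ contains a full-rank state $\tau$. We write $c$ for its smallest eigenvalue, so $0<c\le1/d$.
3. Marginals of free states are free.
4. Tensor products of free states are free.
5. Permuting the subsystems of a free state gives a free state.

Axioms 2–5 imply the following replacement property:

> **(R)** If $\sigma\in\mathcal S_n$, then $\tau_i\otimes\operatorname{Tr}_i\sigma\in\mathcal S_n$ for every site $i$.

By Axiom 4, $D(\rho^{\otimes n}\|\mathcal S_n)$ is subadditive in $n$. Fekete's lemma therefore gives

$$
D^\infty(\rho\|\mathcal S):=\lim_{n\to\infty}\frac1nD(\rho^{\otimes n}\|\mathcal S_n)=\inf_n\frac1nD(\rho^{\otimes n}\|\mathcal S_n)\le\log\frac1c. \tag{1}
$$

The **Stein exponent** and its **strong converse** counterpart are

$$
\begin{aligned}
\operatorname{Stein}(\mathcal R^{\rm iid}\|\mathcal S)&:=\lim_{\varepsilon\to0^+}\liminf_{n\to\infty}\frac1nD_H^\varepsilon\big(\operatorname{conv}(\mathcal R_n^{\rm iid})\,\big\|\,\mathcal S_n\big),\\
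\operatorname{Stein}^\dagger(\mathcal R^{\rm iid}\|\mathcal S)&:=\lim_{\varepsilon\to1^-}\limsup_{n\to\infty}\frac1nD_H^\varepsilon\big(\operatorname{conv}(\mathcal R_n^{\rm iid})\,\big\|\,\mathcal S_n\big).
\end{aligned}
$$

For $\mathcal R_1=\{\rho\}$ we write $\operatorname{Stein}(\rho\|\mathcal S)$. Our finite-size corrections are expressed through

$$
\ell_n:=\max\Big\{\sqrt d,\ \log\frac{n+1}{c}\Big\},\qquad
\theta_n(x):=6\,\ell_n\sqrt{\frac nx}+\log\frac{9e^2\,nd\,(n+1)^{d^2}}{x}.
$$

For fixed $x$, $d$ and $c$, we have $\theta_n(x)=O(\sqrt n\log n)$.

## Main result #1: testing an unknown i.i.d. state

Equations (2) and (3) below are [14, Theorem 1]. We obtain them from the stronger estimate (4).

> **Theorem 1.** Let $\mathcal H$ be finite-dimensional, let $\mathcal R_1\subseteq\mathcal D(\mathcal H)$ be any non-empty set, and let $\mathcal S$ obey the Brandão–Plenio axioms. For every $\varepsilon\in(0,1)$,
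> $$
> \lim_{n\to\infty}\frac1nD_H^\varepsilon\big(\operatorname{conv}(\mathcal R_n^{\rm iid})\,\big\|\,\mathcal S_n\big)=\inf_{\rho\in\mathcal R_1}D^\infty(\rho\|\mathcal S). \tag{2}
> $$
> Consequently,
> $$
> \operatorname{Stein}(\mathcal R^{\rm iid}\|\mathcal S)=\operatorname{Stein}^\dagger(\mathcal R^{\rm iid}\|\mathcal S)=\inf_{\rho\in\mathcal R_1}D^\infty(\rho\|\mathcal S)=\inf_{\rho\in\mathcal R_1}\operatorname{Stein}(\rho\|\mathcal S). \tag{3}
> $$
> More precisely, put $D_n:=\inf_{\rho\in\mathcal R_1}D(\rho^{\otimes n}\|\mathcal S_n)$. For every $n\ge1$,
> $$
> D_n-\theta_n(\varepsilon)\ \le\ D_H^\varepsilon\big(\operatorname{conv}(\mathcal R_n^{\rm iid})\,\big\|\,\mathcal S_n\big)\ \le\ D_n+\theta_n(1-\varepsilon). \tag{4}
> $$
> Moreover, there is a single test $T$ such that
> $$
> \operatorname{Tr}\rho^{\otimes n}T\ge1-\varepsilon\quad\forall\rho\in\mathcal R_1,\qquad \operatorname{Tr}\sigma T\le e^{-D_n+\theta_n(\varepsilon)}\quad\forall\sigma\in\mathcal S_n. \tag{5}
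> $$

To see the idea, recall why the ordinary Stein's lemma holds. The state $\rho^{\otimes n}$ is essentially supported on a projector $P$ of rank about $e^{s}$, where $s=nS(\rho)$. If $\sigma$ is a full-rank tensor power, then $\rho^{\otimes n}$ is also essentially supported on a spectral projector $Q$ of $\sigma$ on which $\sigma\approx e^{-h}$, where $h=-\operatorname{Tr}\rho^{\otimes n}\log\sigma$. The test $QPQ$ then accepts $\rho^{\otimes n}$ with high probability. It accepts $\sigma$ with probability at most about $e^{s-h}=e^{-D(\rho^{\otimes n}\|\sigma)}$.

The product structure of $\sigma$ is used only to make $\log\sigma$ concentrate, and this can fail for a general free state. Suppose, however, that we replace each site of $\sigma$ by $\tau$ with probability $1/(n+1)$. The resulting state $\tilde\sigma$ has three properties:

- It is free, so $D(\rho^{\otimes n}\|\tilde\sigma)\ge D_n$ for all $\rho\in\mathcal R_1$.
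- It satisfies $\sigma\le e\tilde\sigma$, so a good test against $\tilde\sigma$ is a good test against $\sigma$.
- Its logarithm depends on any one site by $O(\log n)$ in operator norm, so it concentrates in every i.i.d. state.

The same $\tilde\sigma$ serves for all $\rho$, which is why an unknown null state causes little extra work. We only need to choose $P$ universally and to sum over $O(n)$ rounded values of $s$. The full proof is in the Appendix.

## Main result #2: universal distillation without tomography

When the input is unknown, the protocol must decide how many copies of the target to produce. We therefore take a *protocol* to be a sequence of channels $\mathcal E_n=\bigoplus_m\mathcal E_{n,m}$, where each sum is finite and $\mathcal E_{n,m}$ is completely positive from $n$ input systems to $m\ge0$ output systems. The output systems may differ from the input ones. We write $\mathcal S$ for the free sets on either side.

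An output state is *free* if it has the form $\bigoplus_mq_m\sigma_m$, with $q$ a probability distribution, $\sigma_m\in\mathcal S_m$, and $\mathcal S_0:=\{1\}$. The protocol is *asymptotically resource non-generating* (ARNG) if there are numbers $\gamma_n\to0$ such that every $\sigma\in\mathcal S_n$ satisfies

$$
\mathcal E_n(\sigma)\le(1+\gamma_n)\,\sigma'\quad\text{for some free }\sigma'.
$$

When the free states are the separable ones (SEP) and $\gamma_n=0$, the protocol is *non-entangling* (NE).

Given a target $\omega$, the protocol *achieves rate $R$ on $\rho$* if, with $p_m:=\operatorname{Tr}\mathcal E_{n,m}(\rho^{\otimes n})$,

$$
\sum_{m\ge Rn}p_m\to1,\qquad\sum_m\big\|\mathcal E_{n,m}(\rho^{\otimes n})-p_m\,\omega^{\otimes m}\big\|_1\to0. \tag{6}
$$

One can always pass to a fixed output length by discarding surplus systems, padding with copies of $\tau$, and forgetting $m$. This preserves free states, so it gives ARNG or NE channels in the usual sense.

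> **Theorem 2.** Let the input and output systems be finite-dimensional, with free sets obeying the Brandão–Plenio axioms, and let $D^\infty(\omega\|\mathcal S)>0$. There is one ARNG protocol, depending only on $\mathcal S$ and $\omega$, that achieves on every state $\rho$ every rate
> $$
> R<\frac{D^\infty(\rho\|\mathcal S)}{D^\infty(\omega\|\mathcal S)}.
> $$
> No ARNG protocol achieves a rate above this ratio, even if it is designed for $\rho$. The optimal universal and state-dependent rates therefore agree:
> $$
> R^{\rm u}_{\rm ARNG}(\rho\to\omega)=R_{\rm ARNG}(\rho\to\omega)=\frac{D^\infty(\rho\|\mathcal S)}{D^\infty(\omega\|\mathcal S)}.
> $$
> If $\mathcal S=\mathrm{SEP}$ and $\omega$ is the two-qubit maximally entangled state $\Phi_+$, the protocol can be taken to be non-entangling. Thus $R^{\rm u}_{\rm NE}(\rho\to\Phi_+)=D^\infty(\rho\|\mathrm{SEP})/\log2$.

The protocol is of the measure-and-prepare type used in [4, 5]. As in [16], the outcome of a collective measurement sets the rate.

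*Proof.* Put $w:=D^\infty(\omega\|\mathcal S)$. Corollary 7 in the Appendix supplies two ingredients.

- **(a)** Observables $X_n\ge0$ with $\operatorname{Tr}\sigma X_n\le1$ for all $\sigma\in\mathcal S_n$, such that $\operatorname{Tr}\rho^{\otimes n}\{X_n\le e^{nr}\}\to0$ whenever $r<D^\infty(\rho\|\mathcal S)$.
- **(b)** States $\omega_m\le e^{b_m}\sigma_m$, with $\sigma_m\in\mathcal S_m$ and $b_m=mw+o(m)$, such that $\|\omega_m-\omega^{\otimes m}\|_1\to0$.

*The protocol.* Let $M_n$ be the set of integers in $[\sqrt n,n^2]$. Measure $X_n$ and call the outcome $x$. Choose the largest $m\in M_n$ with $n^3e^{b_m}\le x$, and prepare $\omega_m$. If there is no such $m$, set $m=0$.

*The protocol is ARNG.* On a free input, Markov's inequality shows that each $m\in M_n$ is chosen with probability at most $n^{-3}e^{-b_m}$. By (b), the output is bounded above by

$$
1\oplus\bigoplus_{m\in M_n}n^{-3}\sigma_m .
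$$

This is a free state multiplied by at most $1+1/n$.

*The rate.* The second sum in (6) is at most $\max_{m\in M_n}\|\omega_m-\omega^{\otimes m}\|_1$, which tends to zero. For the first condition we may assume $R>0$. Choose $r$ with $Rw<r<D^\infty(\rho\|\mathcal S)$. For large $n$, the integer $m_0:=\lceil Rn\rceil$ lies in $M_n$ and satisfies $n^3e^{b_{m_0}}\le e^{nr}$. By (a), the protocol chooses $m\ge m_0$ with probability tending to one.

*Optimality.* Suppose an ARNG protocol achieves $R>0$ on $\rho$. Fixing its output length at $m_0=\lceil Rn\rceil$ gives ARNG channels $\mathcal F_n$ with $\|\mathcal F_n(\rho^{\otimes n})-\omega^{\otimes m_0}\|_1\to0$.

By (1) and (5), some test $T$ accepts $\omega^{\otimes m_0}$ with probability at least $3/4$, and every free state with probability at most $e^{-nRw+o(n)}$. For large $n$, the test $\mathcal F_n^\dagger(T)$ then accepts $\rho^{\otimes n}$ with probability at least $1/2$, and every free state with probability at most $(1+\gamma_n)e^{-nRw+o(n)}$. Equation (2), with $\mathcal R_1=\{\rho\}$ and $\varepsilon=1/2$, gives $Rw\le D^\infty(\rho\|\mathcal S)$.

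*Entanglement.* We use two standard facts. First, $D^\infty(\Phi_+\|\mathrm{SEP})=\log2$ [25]. Second, a mixture of $\Phi_+^{\otimes m}$ and $\mathbb 1/4^m$ is separable if its overlap with $\Phi_+^{\otimes m}$ is at most $2^{-m}$ [26].

Run the protocol with $\omega_m=\Phi_+^{\otimes m}$ and $b_m=m\log2$, with one change. With probability $|M_n|/n^3\le1/n$, ignore the input, draw $m$ uniformly from $M_n$, and prepare $\mathbb 1/4^m$. This does not affect (6).

On a separable input, the output block labelled by $m\in M_n$ is now

$$
n^{-3}\big(t\,\Phi_+^{\otimes m}+\mathbb 1/4^m\big)\qquad\text{with }0\le t\le2^{-m}.
$$

After normalisation, its overlap with $\Phi_+^{\otimes m}$ is $(t+4^{-m})/(t+1)\le2^{-m}$. Every block is therefore separable, and the protocol is non-entangling. Its rate is optimal because NE protocols are ARNG. ∎

---

# Appendix

Appendix A proves the concentration estimate on which the argument rests. Appendix B records two facts of linear algebra that handle the unknown null state. Appendix C proves Theorem 1 and the corollary used for Theorem 2.

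## A. Concentration of the logarithm of a noisy free state

For a Hermitian operator $H$ and a state $\alpha$, write $\operatorname{Var}_\alpha(H):=\operatorname{Tr}\alpha H^2-(\operatorname{Tr}\alpha H)^2$.

**Lemma 3 (Efron–Stein inequality; cf. [21]).** *Let $H$ be a Hermitian operator on $\mathcal H^{\otimes n}$. Suppose that for each site $i$ there is an operator $H_i$, acting as the identity on that site, with $\|H-H_i\|_\infty\le\ell$. Then $\operatorname{Var}_{\rho^{\otimes n}}(H)\le n\ell^2$ for every state $\rho$.*

*Proof.* Let $|\psi\rangle$ purify $\rho$, and put $|\Psi\rangle:=|\psi\rangle^{\otimes n}$. Let $\psi_i$ be the projector $|\psi\rangle\langle\psi|$ acting on the $i$-th purified site. These projectors commute and their product is $|\Psi\rangle\langle\Psi|$, so

$$
\mathbb 1-|\Psi\rangle\langle\Psi|\le\sum_i(\mathbb 1-\psi_i).
$$

Since $H_i$ commutes with $\psi_i$, we have $(\mathbb 1-\psi_i)H_i|\Psi\rangle=0$. Hence

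$$
\operatorname{Var}_{\rho^{\otimes n}}(H)=\langle\Psi|H\big(\mathbb 1-|\Psi\rangle\langle\Psi|\big)H|\Psi\rangle\le\sum_i\big\|(\mathbb 1-\psi_i)(H-H_i)|\Psi\rangle\big\|^2\le n\ell^2.\qquad∎
$$

**Lemma 4.** *Let $\mathcal S_n$ be convex and satisfy (R). For every $\sigma\in\mathcal S_n$ there is a full-rank state $\tilde\sigma\in\mathcal S_n$ such that*

$$
\sigma\le e\,\tilde\sigma,\qquad\operatorname{Var}_{\rho^{\otimes n}}(\log\tilde\sigma)\le n\ell_n^2\quad\forall\rho\in\mathcal D(\mathcal H).
$$

*Proof.* Put $p:=1/(n+1)$ and define

$$
\Lambda_i(X):=(1-p)X+p\,\tau_i\otimes\operatorname{Tr}_iX,\qquad\tilde\sigma:=\Lambda_1\circ\cdots\circ\Lambda_n(\sigma).
$$

By (R) and convexity, $\tilde\sigma$ is free. Expanding the composition writes $\tilde\sigma$ as a sum of positive semi-definite terms. One of them is $(1-p)^n\sigma\ge\sigma/e$, and another is $p^n\tau^{\otimes n}>0$. Thus $\sigma\le e\tilde\sigma$, and $\tilde\sigma$ has full rank.

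Fix a site $i$ and let $Y_i:=\mathbb 1_i\otimes\operatorname{Tr}_i\tilde\sigma>0$. We claim that

$$
pc\,Y_i\le\tilde\sigma\le d\,Y_i. \tag{S1}
$$

The maps $\Lambda_j$ commute, so $\tilde\sigma=\Lambda_i(\sigma')$ for some state $\sigma'$, and then $\operatorname{Tr}_i\sigma'=\operatorname{Tr}_i\tilde\sigma$. Therefore $\tilde\sigma\ge p\,\tau_i\otimes\operatorname{Tr}_i\tilde\sigma\ge pc\,Y_i$.

For the upper bound, $Y_i/d$ is the average of $W\tilde\sigma W^\dagger$ over the $d^2$ Weyl unitaries $W$ on site $i$. One of these is the identity, so $Y_i/d\ge\tilde\sigma/d^2$. This proves (S1).

Since $d\le1/(pc)\le e^{\ell_n}$, operator monotonicity of the logarithm turns (S1) into

$$
\|\log\tilde\sigma-\log Y_i\|_\infty\le\ell_n.
$$

The operator $\log Y_i$ acts as the identity on site $i$, so Lemma 3 applies. ∎

## B. Removing the dependence on the null state

**Lemma 5 (Universal typical projector; cf. [22]).** *For all $n$ and $t\in\mathbb R$ there is a projector $\Pi_t$ on $\mathcal H^{\otimes n}$ such that*

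$$
\operatorname{Tr}\Pi_t\le(n+1)^{d^2}e^t,\qquad\Pi_t\ge\{\rho^{\otimes n}\ge e^{-t}\}\quad\forall\rho\in\mathcal D(\mathcal H).
$$

*Proof.* Each projector $\{\rho^{\otimes n}\ge e^{-t}\}$ is permutation invariant and has rank at most $e^t$. A matrix element $\langle x_1\dots x_n|X|y_1\dots y_n\rangle$ of a permutation-invariant operator depends only on how often each of the $d^2$ possible pairs occurs among the $(x_i,y_i)$. Such operators therefore form a vector space of dimension at most $(n+1)^{d^2}$.

It follows that we can select at most $(n+1)^{d^2}$ of these projectors whose linear span contains all the others. Let $\Pi_t$ project onto the sum of the ranges of the selected ones. This subspace has dimension at most $(n+1)^{d^2}e^t$, and it contains the range of every linear combination of them. ∎

For an operator $X$ on $\mathcal H^{\otimes n}$, define the seminorm

$$
\|X\|_\rho:=\big\|X\sqrt{\rho^{\otimes n}}\big\|_2=\big(\operatorname{Tr}X\rho^{\otimes n}X^\dagger\big)^{1/2}.
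$$

It satisfies $\|\mathbb 1\|_\rho=1$ and $\|YX\|_\rho\le\|Y\|_\infty\|X\|_\rho$. For a projector $F$ we have $\|F\|_\rho^2=\operatorname{Tr}\rho^{\otimes n}F$. The next lemma lets us merge several tests by adding them and taking a spectral projector.

**Lemma 6.** *If $A\ge KK^\dagger$ and $t>0$, then $\|\{A\le t\}\|_\rho\le\sqrt t+\|\mathbb 1-K\|_\rho$.*

*Proof.* Let $F:=\{A\le t\}$. Then $\|FK\|_\infty^2=\|FKK^\dagger F\|_\infty\le\|FAF\|_\infty\le t$. Apply the triangle inequality to $F=FK+F(\mathbb 1-K)$. ∎

## C. Proof of the main result

*Proof of Theorem 1.* Fix $n$. For a parameter $\eta>0$, to be chosen below, put

$$
\Delta:=\ell_n\sqrt n/\eta .
$$

**Typical projectors.** Call a projector $P$ *typical for $\rho$* if $\|\mathbb 1-P\|_\rho\le\eta$. Any projector above a typical one is typical. If $P$ and $Q$ are both typical, the identity $\mathbb 1-QP=(\mathbb 1-Q)+Q(\mathbb 1-P)$ gives

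$$
\|\mathbb 1-QP\|_\rho\le2\eta. \tag{S2}
$$

Given $\rho\in\mathcal D(\mathcal H)$ and $\sigma\in\mathcal S_n$, take $\tilde\sigma$ from Lemma 4 and set

$$
s:=nS(\rho),\qquad h:=-\operatorname{Tr}\rho^{\otimes n}\log\tilde\sigma,\qquad\text{so that}\quad h-s=D(\rho^{\otimes n}\|\tilde\sigma).
$$

In the state $\rho^{\otimes n}$, the observable $-\log\tilde\sigma$ has mean $h$ and variance at most $n\ell_n^2$. The observable $-\log\rho^{\otimes n}$, taken on the support of $\rho^{\otimes n}$, has mean $s$ and is a sum of $n$ independent terms. Its variance is at most $n\operatorname{Tr}\rho\log^2\rho\le nd\le n\ell_n^2$, because $\lambda\log^2\lambda\le1$ on $[0,1]$.

By Chebyshev's inequality, each of the two observables deviates from its mean by more than $\Delta$ with probability at most $\eta^2$. The following four projectors are therefore typical for $\rho$:

$$
\{\rho^{\otimes n}\ge e^{-s-\Delta}\},\qquad\{\tilde\sigma\le e^{-h+\Delta}\}, \tag{S3}
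$$

$$
\{\rho^{\otimes n}\le e^{-s+\Delta}\},\qquad\{\tilde\sigma\ge e^{-h-\Delta}\}. \tag{S4}
$$

The first pair gives achievability, and the second gives the strong converse.

**Achievability.** Take $\eta:=\sqrt\varepsilon/3$ and any $\sigma\in\mathcal S_n$. For $k=0,\dots,nd-1$, use Lemma 5 to define

$$
P_k:=\Pi_{k+\Delta},\qquad Q_k:=\{\tilde\sigma\le e^{1-k-D_n+\Delta}\},
$$

and put

$$
A:=\sum_kQ_kP_kQ_k,\qquad T:=\{A>\eta^2\}.
$$

To bound the type II error, we use $\sigma\le e\tilde\sigma$, then $T\le A/\eta^2$, and finally Lemma 5:

$$
\operatorname{Tr}\sigma T\le\frac e{\eta^2}\sum_k\|Q_k\tilde\sigma Q_k\|_\infty\operatorname{Tr}P_k\le\frac{e^2\,nd\,(n+1)^{d^2}}{\eta^2}\,e^{-D_n+2\Delta}=e^{-D_n+\theta_n(\varepsilon)}. \tag{S5}
$$

For the type I error, take any $\rho\in\mathcal R_1$ and let $k:=\lceil s\rceil$. This index is in range, since $s\le n\log d\le n(d-1)$. Because $\tilde\sigma$ is free, $h-s\ge D_n$. We thus have

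$$
k\ge s,\qquad h\ge k-1+D_n.
$$

Hence $P_k$ and $Q_k$ lie above the two projectors in (S3), and so are typical for $\rho$. Lemma 6 with $K=Q_kP_k$ and $t=\eta^2$, together with (S2), gives $\|\mathbb 1-T\|_\rho\le3\eta$. That is,

$$
\operatorname{Tr}\rho^{\otimes n}T\ge1-\varepsilon\qquad\forall\rho\in\mathcal R_1. \tag{S6}
$$

By linearity, (S6) extends to $\operatorname{conv}(\mathcal R_n^{\rm iid})$. As $\sigma$ was arbitrary, (S5) proves the lower bound in (4).

The tests satisfying (S6) form a compact convex set, as does $\mathcal S_n$. By von Neumann's minimax theorem, $\min_T\max_\sigma\operatorname{Tr}\sigma T=\max_\sigma\min_T\operatorname{Tr}\sigma T$ over these two sets. The test can therefore be chosen independently of $\sigma$, which proves (5).

**Strong converse.** Fix a state $\rho$, and let $\sigma\in\mathcal S_n$ attain $D(\rho^{\otimes n}\|\mathcal S_n)$. Since $\sigma\le e\tilde\sigma$, operator monotonicity of the logarithm gives

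$$
h-s\le D(\rho^{\otimes n}\|\mathcal S_n)+1.
$$

Let $P$ and $Q$ be the two projectors in (S4), in that order, and put $K:=QP$. For any choice of $\eta$, we have $\|\mathbb 1-K\|_\rho\le2\eta$ and

$$
K\rho^{\otimes n}K^\dagger\le e^{-s+\Delta}Q\le e^{h-s+2\Delta}\,\tilde\sigma\le e^{D(\rho^{\otimes n}\|\mathcal S_n)+1+2\Delta}\,\tilde\sigma. \tag{S7}
$$

Now take $\eta:=\sqrt{1-\varepsilon}/3$. If a test $E$ satisfies $\operatorname{Tr}\rho^{\otimes n}E\ge1-\varepsilon$, then

$$
3\eta\le\|\sqrt E\|_\rho\le\|\sqrt E\,K\|_\rho+2\eta.
$$

Combining this with (S7), we obtain

$$
\eta^2\le\operatorname{Tr}EK\rho^{\otimes n}K^\dagger\le e^{D(\rho^{\otimes n}\|\mathcal S_n)+1+2\Delta}\operatorname{Tr}\tilde\sigma E.
$$

Therefore

$$
D_H^\varepsilon(\rho^{\otimes n}\|\tilde\sigma)\le D(\rho^{\otimes n}\|\mathcal S_n)+2\Delta+\log\frac{9e}{1-\varepsilon}\le D(\rho^{\otimes n}\|\mathcal S_n)+\theta_n(1-\varepsilon).
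$$

Since $\tilde\sigma$ is free, taking the infimum over $\rho\in\mathcal R_1$ proves the upper bound in (4).

**The limit.** By (1), we have $D_n/n\ge\inf_{\rho\in\mathcal R_1}D^\infty(\rho\|\mathcal S)$ for every $n$. We also have $\limsup_nD_n/n\le D^\infty(\rho\|\mathcal S)$ for every $\rho\in\mathcal R_1$. Hence

$$
\frac{D_n}{n}\to\inf_{\rho\in\mathcal R_1}D^\infty(\rho\|\mathcal S),
$$

and (4) gives (2). Equation (3) follows by applying (2) to $\mathcal R_1$ and to each of its singletons. ∎

**Remark.** Axioms 3 and 5 entered only through (R). Theorem 1 therefore holds for all closed convex sets that are stable under tensor products and satisfy (R) for some full-rank $\tau\in\mathcal S_1$. These are the weaker assumptions of [15, Theorem 16].

We finish with the two facts used in the proof of Theorem 2. Part (b) is known [3], and we include it because it follows at once from (S7).

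**Corollary 7.** *Let $\mathcal H$ be finite-dimensional and let $\mathcal S$ obey the Brandão–Plenio axioms.*

*(a) There are operators $X_n\ge0$ with $\operatorname{Tr}\sigma X_n\le1$ for all $\sigma\in\mathcal S_n$, such that $\operatorname{Tr}\rho^{\otimes n}\{X_n\le e^{nr}\}\to0$ for every state $\rho$ and every $r<D^\infty(\rho\|\mathcal S)$.*

*(b) For every state $\omega$ there are states $\omega_m$, free states $\sigma_m\in\mathcal S_m$ and numbers $b_m=mD^\infty(\omega\|\mathcal S)+o(m)$, such that $\omega_m\le e^{b_m}\sigma_m$ and $\|\omega_m-\omega^{\otimes m}\|_1\to0$.*

*Proof.* (a) Put $\varepsilon_n:=(n+1)^{-1/2}$, so that $\theta:=\theta_n(\varepsilon_n)=o(n)$. Let $J$ be the set of integers $j\ge0$ for which

$$
\mathcal R^{(j)}:=\{\rho:\ nD^\infty(\rho\|\mathcal S)\ge j\}
$$

is non-empty. By (1), $1\le|J|\le1+n\log(1/c)$.

For $j\in J$, let $T_j$ be the test (5) for the base set $\mathcal R^{(j)}$ and the error $\varepsilon_n$. Equation (1) shows that $D_n\ge j$ for this base set, so $\operatorname{Tr}\sigma T_j\le e^{\theta-j}$ for every free $\sigma$. The operator

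$$
X_n:=\frac1{|J|}\sum_{j\in J}e^{j-\theta}\,T_j
$$

therefore satisfies $\operatorname{Tr}\sigma X_n\le1$.

Given $\rho$, take $j:=\lfloor nD^\infty(\rho\|\mathcal S)\rfloor$ and $a:=e^{j-\theta}/|J|=e^{nD^\infty(\rho\|\mathcal S)-o(n)}$. Then

$$
X_n/a\ge T_j\ge T_j^2,\qquad\|\mathbb 1-T_j\|_\rho^2\le\operatorname{Tr}\rho^{\otimes n}(\mathbb 1-T_j)\le\varepsilon_n.
$$

Lemma 6, with $A=X_n/a$ and $K=T_j$, yields

$$
\|\{X_n\le e^{nr}\}\|_\rho\le\sqrt{e^{nr}/a}+\sqrt{\varepsilon_n}\ \longrightarrow\ 0.
$$

(b) Apply (S7) to $m$ copies of $\omega$ with $\eta:=m^{-1/4}/3$, so that $\Delta=o(m)$. Set

$$
\sigma_m:=\tilde\sigma,\qquad\omega_m:=\frac{K\omega^{\otimes m}K^\dagger}{\|K\|_\omega^2}.
$$

Since $\|K\|_\omega\ge1-2\eta\ge1/3$, equation (S7) gives $\omega_m\le e^{b_m}\sigma_m$ with

$$
b_m:=D(\omega^{\otimes m}\|\mathcal S_m)+1+2\Delta+\log9=mD^\infty(\omega\|\mathcal S)+o(m).
$$

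Finally, the Cauchy–Schwarz inequality gives

$$
\|K\omega^{\otimes m}K^\dagger-\omega^{\otimes m}\|_1\le(1+\|K\|_\omega)\,\|\mathbb 1-K\|_\omega\le4\eta.
$$

Normalising changes the operator by $1-\|K\|_\omega^2\le4\eta$ in trace norm. Hence $\|\omega_m-\omega^{\otimes m}\|_1\le8\eta\to0$. ∎
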